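\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lnk}{\ln_{\{\kappa,r\}}}
\begin{document}

\title{Two-parameter entropies at the Feigenbaum point: A universal exponent for time-averaged entropy growth, and the Pesin-like identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations suggest that the logistic map at the Feigenbaum point selects, within the two-parameter family $S_{\kappa,r}$, a line of entropies that grow linearly in time and obey a Pesin-like identity. We decide this question for the quadratic map with uniformly averaged initial cells, taking the limit of fine coarse graining before that of long times. Summed up to time $N$, the moments of order $t\in(0,1)$ of the sensitivity to initial conditions grow as a power of $N$ times a periodic function of $\log N$. The exponent is given by the leading eigenvalues of two transfer operators built from the Feigenbaum function. It follows that the time-averaged entropy is of order $N$ exactly on one line $r+|\kappa|=a_*$, and we prove that $0.62<a_*<0.67$. On this line the ratio of the entropy to the mean deformed logarithm of the sensitivity tends to one, without time averaging. However, no admissible member of the family has a finite nonzero asymptotic production rate: on the selected line an oscillation between even and odd times persists.
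\end{abstract}

\pacs{05.45.Ac, 05.20.-y, 05.10.Cc}
\maketitle

\section{Introduction}

Many generalized entropies share the basic mathematical properties of the Boltzmann-Gibbs entropy. A choice among them must therefore come from the dynamics of the system under study.

Kaniadakis, Lissia, and Scarfone \cite{KLS} derived from the maximum entropy principle the logarithms
\begin{equation}
\lnk(x)=\frac{x^{a}-x^{-b}}{a+b},\qquad a=|\kappa|+r,\quad b=|\kappa|-r .
\end{equation}
Their admissible region $\mathcal R$ is $0\le a<1$, $0\le b<1$, with $a=b=0$ meaning the ordinary logarithm. The associated entropies, which go back to Mittal and to Sharma and Taneja \cite{MST}, are
\begin{equation}
S_{\kappa,r}(w)=\sum_j\varphi(w_j),\qquad \varphi(w)=w\,\lnk(1/w).
\end{equation}
The other convention used in Ref.~\cite{KLS} corresponds to $r\to-r$. That work left open which of these entropies is relevant to a given physical system.

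The standard test case is the logistic map at the accumulation of period doublings,
\begin{equation}\label{logistic}
f(x)=1-\mu x^2,\qquad \mu=1.401155189\ldots
\end{equation}
Let $\xi_n(x)=|(f^n)'(x)|$ be the sensitivity to initial conditions, and let $\langle\cdot\rangle$ be the uniform average over $[-1,1]$. Divide $[-1,1]$ into $W$ equal cells $C_i$ and put $w_{ij}=|C_i\cap f^{-n}C_j|/|C_i|$. The quantities of interest are
\begin{equation}\label{SL}
S(n)=\lim_{W\to\infty}\frac1W\sum_{i,j}\varphi(w_{ij}),\qquad L(n)=\langle\lnk\xi_n\rangle .
\end{equation}

Tsallis, Plastino, and Zheng \cite{TPZ} conjectured that, for a suitable entropy, entropy and deformed logarithm of the sensitivity grow linearly at the same rate. Baldovin and Robledo \cite{BR} treated special initial conditions on the attractor along special subsequences of times, where the exponent is $a=0.7555\ldots$. For the averages (\ref{SL}), A\~na\~nos and Tsallis \cite{AT} found numerically a different exponent, $a=0.64\pm0.01$, in the case $b=0$. Tonelli, Mezzorani, Meloni, Lissia, and Coraddu \cite{Ton} extended the experiment to the two-parameter family. They reported $a=0.650\pm0.005$ for every $b$ considered, and proposed that $S(n)/n$ and $L(n)/n$ have a common finite nonzero limit.

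These claims have been disputed \cite{Gra,TsC}. Grassberger \cite{Gra} stressed that $S(n)$ is not a Kolmogorov-Sinai entropy. He also noted that $\langle\xi_n^a\rangle$ is hard to estimate analytically and unreliable to sample. The moment of order one grows faster than any power of $n$ \cite{GS}. For orders $0<a<1$ we know of no previous derivation of a growth law.

In the present paper we obtain this law. Its exponent is
\begin{equation}\label{zeta}
\zeta(t)=\log_2\big[\rho_P(1-t)\,\rho_Q(t)\big]-1 ,
\end{equation}
where $\rho_P$ and $\rho_Q$ are the leading eigenvalues of two operators, defined in Sec.~\ref{sec:op}, that depend only on the Feigenbaum function. The first describes the approach to the attractor and the second its geometry.

\begin{theorem}\label{main}
The equation $\zeta(a)=1$ has a unique root $a_*$ in $(0,1)$, and $0.62<a_*<0.67$. For the map (\ref{logistic}) and every $(\kappa,r)\in\mathcal R$ the following hold.

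(i) If $a>0$, there are a constant $c(a)>0$ and a continuous positive function $\Phi_a$ of period one, both independent of $b$, such that
\begin{equation}\label{law}
\sum_{n\le N}S(n)=\frac{c(a)}{a+b}\,N^{1+\zeta(a)}\big[\Phi_a(\log_2N)+o(1)\big]+O(N).
\end{equation}
The quantity $N^{-2}\sum_{n\le N}S(n)$ tends to $0$ if $a<a_*$, tends to $\infty$ if $a>a_*$, and stays between two positive constants if $a=a_*$.

(ii) $S(n)-L(n)=O(n^{0.6})$. If $a\ge0.62$, in particular if $a=a_*$, then $S(n)/L(n)\to1$.

(iii) Neither $S(n)/n$ nor $L(n)/n$ has a finite nonzero limit.
\end{theorem}

Thus the dynamics does select a line of entropies, and the Pesin-like identity does hold on it. The conjectured constant production rate does not exist.

Several ideas behind the proof come from earlier work. The picture of orbits descending through the levels of the period-doubling hierarchy is due to Grassberger and Scheunert \cite{GS}. The second of our operators is the classical one of the thermodynamic formalism for the attractor \cite{VSK}. Sums over orbits are organized by renormalization levels in the work of Avila and Lyubich on Julia sets \cite{AL}. Log-periodic asymptotics from an equation relating $z$ to $z^2$ are familiar from de Bruijn's study of binary partitions \cite{dB}.

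Section~\ref{sec:ent} reduces the entropy to moments of the sensitivity. An exact recursion for these moments is derived in Sec.~\ref{sec:ren}, and its operators are studied in Sec.~\ref{sec:op}. Parts (i), (ii), and (iii) are proved in Secs.~\ref{sec:law}, \ref{sec:pesin}, and \ref{sec:par}. Section~\ref{sec:ex} treats the usual one-parameter entropies, and Sec.~\ref{sec:con} lists what remains open.

\section{Entropy and sensitivity}\label{sec:ent}

Grassberger \cite{Gra} observed that, with the limits in this order, the entropy only sees the linearized flow. The following lemma makes this precise.

\begin{lemma}\label{lem:cg}
For $n\ge1$ the limit in Eq.~(\ref{SL}) exists and equals $\langle\Psi(\xi_n)\rangle$, where $\Psi\ge0$ and, uniformly in $\xi>0$,
\begin{equation}\label{Psi}
\Psi(\xi)=\max\{\lnk\xi,\,0\}+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $n$. Each image $f^n(C_i)$ meets at most $\max\xi_n+2$ cells, so the sums over $j$ are uniformly bounded. We may therefore discard small neighborhoods of the finitely many zeros of $(f^n)'(f^n)''$.

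On the remaining intervals $f^n$ is affine on each cell up to a relative error $O(1/W)$. Let $x_i$ be the endpoint of $C_i$ with the smaller image, and put $y_i=W[f^n(x_i)+1]/2$. Up to a uniform error $o(1)$, the sum over $j$ is the entropy of the uniform distribution on $[y_i,y_i+\xi_n(x_i)]$ with respect to the integer grid.

As a function of $i$, $y_i$ has a second derivative of exact order $1/W$. By van der Corput's second-derivative estimate \cite{KN}, the sum of $\exp(2\pi\mathrm{i}\,l y_i)$ over any subinterval is $O(W^{1/2})$ for each integer $l\ne0$. The pairs $(x_i,\,y_i\bmod1)$ are thus equidistributed. Averaging over the offset gives the limit $\langle\Psi(\xi_n)\rangle$, with
\[
\Psi(\xi)=\int_{\mathbb R}\varphi\Big(\frac{|[y,y+1]\cap[0,\xi]|}{\xi}\Big)\,dy=
\begin{cases}2\xi\int_0^1\varphi, &\xi\le1,\\[1mm] (\xi-1)\varphi(1/\xi)+2\xi\int_0^{1/\xi}\varphi, &\xi\ge1.\end{cases}
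\]
Since $\varphi$ is bounded and $\xi\varphi(1/\xi)=\lnk\xi$, Eq.~(\ref{Psi}) follows.
\end{proof}

With $b'=\max\{b,1/2\}$ we obtain
\begin{align}
&S(n)=\frac{\langle\xi_n^a\rangle}{a+b}+O(1)\qquad(a>0),\label{Smom}\\
&|S(n)-L(n)|\le C\big(1+\langle\xi_n^{-b'}\rangle\big).\label{Sdiff}
\end{align}
The two parameters therefore probe a positive and a negative moment of the sensitivity. Both moments have to be controlled.

\section{Renormalization of the moments}\label{sec:ren}

\subsection{The Feigenbaum function}

Let $\mathcal F$ be the class of even real-analytic maps $f$ of $I=[-1,1]$ into itself such that: $f(\pm1)=-1$ and $f'(-1)>1$; the only critical point is $0$, and $f''(0)<0$; the Schwarzian derivative is negative; and $f$ is infinitely renormalizable of period-doubling type. The map (\ref{logistic}), taken on $[-\beta,\beta]$ with $\beta=(1+\sqrt{1+4\mu})/(2\mu)$, belongs to $\mathcal F$ after a linear change of coordinate. Such a change leaves derivatives unaltered.

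Let $p$ be the positive fixed point of $f\in\mathcal F$, and let $h$ be the inverse of $f|_{[0,1]}$. The renormalization of $f$ is $Rf(x)=-f^2(px)/p$. We write $f_k=R^kf$ and denote its positive fixed point by $p_k$.

We use two published results. The first is the exponential convergence of renormalization \cite{SML}: there are a fixed point $g\in\mathcal F$ of $R$ and $\theta<1$ such that, for every $f\in\mathcal F$,
\begin{equation}\label{conv}
\|f_k-g\|_{C^2}\le C\theta^k .
\end{equation}
Constants $C,c>0$ may depend on $f$, on the exponents, and on test functions, but not on times or levels. The symbol $\|\cdot\|$ is the supremum norm.

The second is Lanford's rigorous enclosure of $g$ \cite{Lan}. In the coordinate where $g(0)=1$, the interval $I$ becomes $|x|\le1.37486\ldots$. There the polynomial
\begin{align*}
1&-1.5276330x^2+0.1048152x^4+0.0267057x^6-0.0035274x^8\\&+0.0000816x^{10}+0.0000253x^{12}-0.0000026x^{14}
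\end{align*}
reproduces $g$ and $g'$ to within $3\times10^{-4}$. Returning to $I$, let $\lambda=0.3995\ldots$ be the positive fixed point of $g$, and take $h$ for $g$. The enclosure gives $0.399<\lambda<0.4$ and
\begin{equation}\label{num}
\begin{aligned}
&1.6\le|g'|\le2.65\ \text{ on }[\lambda,1], &&|g'|\ge2.56\ \text{ on }[h(-\lambda),1],\\
&2.09\le|g'|\le2.51\ \text{ on }[g^3(0),g(0)],\qquad &&|g'(h(0))|\le2.25 .
\end{aligned}
\end{equation}
For checking, the six points $\lambda$, $g^3(0)$, $h(0)$, $g(0)$, $h(-\lambda)$, $1$ have Lanford coordinates $0.5493$, $0.7589$, $0.8324$, $1$, $1.0591$, $1.3749$. The values of $|g'|$ there are $1.6012$, $2.0991$, $2.2449$, $2.5029$, $2.5645$, $2.5638$. The function $|g'|$ has a single maximum, close to $2.64$, between the last two points.

\subsection{Inverse branches}

For $f\in\mathcal F$ define maps $u_m=u_m^f:I\to I$, $m\in\mathbb Z$, by
\[
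u_0(y)=-py,\qquad u_1=h\circ u_0,\qquad u_{m+1}=h\circ(-u_m),\qquad u_{-m}=-u_m\qquad(m\ge1).
\]
The intervals $u_m(I)$ have disjoint interiors and cover $(-1,1)$. A point interior to $u_m(I)$ first enters $[-p,p]$ at time $|m|$. We have
\[
f^{|m|}\circ u_m=u_0,\qquad f^2\circ u_0=u_0\circ Rf,\qquad f\circ u_0=u_1\circ Rf .
\]
The last identity holds because $f([-p,p])\subset[0,1]$. For $n>|m|$ write $n-|m|=2n'-\epsilon$, with $n'\ge1$ and $\epsilon\in\{0,1\}$. The three identities give
\begin{equation}\label{key}
f^n\circ u_m=u_\epsilon\circ(Rf)^{n'} .
\end{equation}

\begin{lemma}\label{lem:br}
Write $u^k_m=u_m^{f_k}$. There is $\omega>1$ such that $|f_k'|\ge\omega$ on $[p_k,1]$ for all $k$. Moreover $p_k=\lambda+O(\theta^k)$ and, on $I$,
\begin{align*}
&|(u^k_m)'|\le p_k\,\omega^{-|m|}, &&|(u^k_m)''/(u^k_m)'|\le C,\\
&|u^k_m-u^g_m|\le C\theta^k, &&\big|\ln|(u^k_m)'/(u^g_m)'|\big|\le C(1+|m|)\theta^k .
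\end{align*}
\end{lemma}

\begin{proof}
By Singer's theorem the fixed points of $f_k$ are repelling. The minimum principle for negative Schwarzian derivative then gives $|f_k'|>1$ on $[p_k,1]$ \cite{MS}. Equations (\ref{conv}) and (\ref{num}) make this bound uniform and give the estimate on $p_k$.

The map $u^k_m$ is $u^k_0$ followed by $|m|$ inverse branches with values in $\pm[p_k,1]$. This gives the derivative bound, and the distortion bound follows by summing a geometric series.

For large $k$ we have $|g'|\ge1.5$ on $[\min\{p_k,\lambda\},1]$. Hence $d_m=\|u^k_m-u^g_m\|$ satisfies $d_{m+1}\le(d_m+C\theta^k)/1.5$ for $m\ge0$. Therefore $d_m\le C\theta^k$, and the chain rule gives the last estimate. The finitely many other $k$ are absorbed in $C$.
\end{proof}

\subsection{The recursion}

Let $-1<t<1$ and $s=1-t$. For bounded functions $\phi,\psi$ on $I$ and $n\ge1$ put
\[
Z_n^f(\phi,\psi)=\int_I\phi(x)\,|(f^n)'(x)|^t\,\psi(f^n(x))\,dx .
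\]
For the logistic map, $\langle\xi_n^t\rangle$ is a constant multiple of $Z_n^f(\phi_0,1)$, where $\phi_0$ is the indicator of $[-1/\beta,1/\beta]$. Define
\[
P_m^f\phi=|u_m'|^{s}\,\phi\circ u_m\quad(m\in\mathbb Z),\qquad Q_\epsilon^f\psi=|u_\epsilon'|^{t}\,\psi\circ u_\epsilon\quad(\epsilon=0,1).
\]
On $u_m(I)$ with $|m|<n$, substitute $x=u_m(y)$ and differentiate Eq.~(\ref{key}). The result is the exact recursion
\begin{equation}\label{rec}
Z_n^f(\phi,\psi)=B_n^f(\phi,\psi)+\sum_{|m|<n}Z_{n'}^{Rf}\big(P_m^f\phi,\,Q_\epsilon^f\psi\big),
\qquad n-1=|m|+(1-\epsilon)+2(n'-1).
\end{equation}
Here $n'$ and $\epsilon$ are determined by $n$ and $m$.

The boundary term $B_n^f$ is the integral over the union of the $u_m(I)$ with $|m|\ge n$. This union consists of two intervals, on each of which $f^n$ is injective with $|(f^n)'|\ge\omega^n$. Changing variable to $f^n(x)$ gives, at every level,
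\begin{equation}\label{B}
|B_n^{f_k}(\phi,\psi)|\le4\,\omega^{-sn}\,\|\phi\|\,\|\psi\| .
\end{equation}

\section{Properties of the transfer operators}\label{sec:op}

\subsection{Leading eigenvalues}

For $0\le t<1$ put
\[
P_f=\sum_{m\in\mathbb Z}P_m^f,\qquad Q_f=Q_0^f+Q_1^f .
\]
These are transfer operators of uniformly contracting systems with bounded distortion and summable weights. The Ruelle-Perron-Frobenius theorem \cite{RPF} therefore applies to $P_g$ and $Q_g$. It provides numbers $\rho_P(s),\rho_Q(t)>0$, positive Lipschitz eigenfunctions $\phi_*,\psi_*$, and probability eigenmeasures $\ell_*,\nu_*$ such that
\begin{equation}\label{rpf}
\rho_P^{-j}P_g^j\phi\to\ell_*(\phi)\,\phi_*,\qquad \rho_Q^{-j}Q_g^j\psi\to\nu_*(\psi)\,\psi_*
\end{equation}
uniformly, for continuous $\phi,\psi$. We set $\rho=\rho_P\rho_Q=2^{1+\zeta(t)}$, in accordance with Eq.~(\ref{zeta}).

By H\"older's inequality $\ln\rho_P$ and $\ln\rho_Q$ are convex, so $\zeta$ is convex. At $t=0$ the operator $P_g$ preserves Lebesgue integrals and $Q_g1=2$. Hence $\zeta(0)=0$. Since each operator contains the branch $u_0$ and at least one more,
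\begin{equation}\label{gap}
\rho_P>\lambda^s,\qquad\rho_Q>\lambda^t .
\end{equation}

\subsection{Location of the root}

\begin{lemma}\label{lem:root}
For $0\le t<1$ and $s=1-t$,
\begin{equation}\label{encl}
\lambda\,(1+2.51^{-t})\Big(1+\frac{2\cdot2.25^{-s}}{1-2.65^{-s}}\Big)\le\rho\le\lambda\,\frac{1+2.09^{-t}}{1-1.6^{-s}} .
\end{equation}
In particular $\rho>1$, and $\zeta(t)=1$ has a unique root $a_*\in(0.62,0.67)$. We have $\zeta<1$ to its left and $\zeta>1$ to its right.
\end{lemma}

\begin{proof}
All branches here refer to $g$. The interval $[g^2(0),g(0)]$ is mapped into itself by $u_0$, and onto $[g^3(0),g(0)]$ by $u_1$. It therefore carries $\nu_*$. From $\rho_Q=\nu_*(Q_g1)$ and $|u_1'|=\lambda/|g'\circ u_1|$ we get
\[
\lambda^t(1+2.51^{-t})\le\rho_Q\le\lambda^t(1+2.09^{-t}).
\]

If $\phi$ is odd, the terms $\pm m$ in $P_g\phi$ cancel and $P_g\phi=\lambda^s\phi\circ u_0$. Equations (\ref{rpf}) and (\ref{gap}) then give $\ell_*(\phi)=0$, so $\ell_*$ is even.

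The inverse branch $u_1$ has positive Schwarzian derivative. Thus $|u_1'|^{-1/2}$ is concave and $|u_1'|^s$ is convex. The even convex function $|u_1'(y)|^s+|u_1'(-y)|^s$ lies between its values at $0$ and at $1$. By Eq.~(\ref{num}),
\[
2\cdot2.25^{-s}\le2\lambda^{-s}\,\ell_*(|u_1'|^s)\le1.6^{-s}+2.56^{-s}.
\]
For $m\ge1$ we have $2.56\le|u_m'/u_{m+1}'|\le2.65$. Summing the geometric series in $\rho_P=\ell_*(P_g1)$, and using $2.56=1.6^2$, gives Eq.~(\ref{encl}).

The lower bound exceeds $1.3$ for all $t$. At $t=0.62$ the upper bound is less than $3.995$, and at $t=0.67$ the lower bound exceeds $4.03$. Convexity and $\zeta(0)=0$ give the remaining assertions.
\end{proof}

\subsection{Products along the renormalization orbit}

For a word $\mathbf m$ of length $j$, let $P_{\mathbf m}$ be the product of the operators $P_{m_i}^{f_i}$ over $j$ consecutive levels, the lowest level acting first. Then $P_{\mathbf m}\phi=|U_{\mathbf m}'|^s\,\phi\circ U_{\mathbf m}$, where $U_{\mathbf m}$ is the corresponding composition of branches. Define $Q_{\boldsymbol\epsilon}$ in the same way.

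\begin{lemma}\label{lem:prod}
Let $0<t<1$ and $f\in\mathcal F$. For words of length $j$, uniformly in the starting level,
\begin{equation}\label{sums}
\sum_{\mathbf m}\|P_{\mathbf m}1\|\le C\rho_P^j,\qquad\sum_{\boldsymbol\epsilon}\|Q_{\boldsymbol\epsilon}1\|\le C\rho_Q^j,\qquad
\|P_{\mathbf m}1\|\le C\lambda^{sj},\qquad\|Q_{\boldsymbol\epsilon}1\|\le C\lambda^{tj}.
\end{equation}
There are nonzero finite measures $\ell_f,\nu_f$ without atoms such that, uniformly on $I$ and for continuous $\phi,\psi$,
\[
\hat\phi_k:=\rho_P^{-k}P_{f_{k-1}}\cdots P_{f_0}\phi\to\ell_f(\phi)\,\phi_*,\qquad
\hat\psi_k:=\rho_Q^{-k}Q_{f_{k-1}}\cdots Q_{f_0}\psi\to\nu_f(\psi)\,\psi_* .
\]
The measure $\ell_f$ gives positive mass to every interval.
\end{lemma}

\begin{proof}
We treat $P$. The argument for $Q$ is the same, except for the last sentence.

Since $\sum_m(1+|m|)\omega^{-s|m|}<\infty$, Lemma~\ref{lem:br} gives
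\begin{equation}\label{pert}
\|(P_{f_k}-P_g)\phi\|\le C\theta^k\|\phi\|_{\rm Lip}.
\end{equation}
In particular $P_{f_k}\phi_*=[1+O(\theta^k)]\rho_P\phi_*$, and this function is positive. A product of $j$ consecutive operators $P_{f_k}$ therefore sends $1$ to a function between $c\rho_P^j$ and $C\rho_P^j$. Lemma~\ref{lem:br} also gives $|U_{\mathbf m}'|\le C\lambda^j$ and $|U_{\mathbf m}''/U_{\mathbf m}'|\le C$. These facts imply Eq.~(\ref{sums}). They also show that the $\hat\phi_k$ have bounded Lipschitz norms when $\phi$ is Lipschitz.

Telescoping with Eq.~(\ref{pert}) yields $\|\hat\phi_{k+j}-\rho_P^{-j}P_g^j\hat\phi_k\|\le C\theta^k$ for all $j$. By Eq.~(\ref{rpf}),
\[
\limsup_{j\to\infty}\|\hat\phi_j-\ell_*(\hat\phi_k)\phi_*\|\le C\theta^k .
\]
Hence $\hat\phi_j$ converges to a multiple $\ell_f(\phi)$ of $\phi_*$. The convergence extends to continuous $\phi$ by density. The functional $\ell_f$ is positive and $\ell_f(1)>0$.

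For $\phi\ge0$ and words of length $k$ starting at level zero,
\[
c\,\rho_P^{-k}\inf\sum_{\mathbf m}P_{\mathbf m}\phi\le\ell_f(\phi)\le C\rho_P^{-k}\sum_{\mathbf m}\|P_{\mathbf m}1\|\sup_{U_{\mathbf m}(I)}\phi .
\]
A point $x$ lies in at most two of the intervals $U_{\mathbf m}(I)$. Letting $\phi$ decrease to the indicator of $\{x\}$ gives $\ell_f(\{x\})\le C(\lambda^s/\rho_P)^k$, which tends to zero by Eq.~(\ref{gap}). Finally, every interval contains some $U_{\mathbf m}(I)$, so the lower bound shows that it has positive mass.
\end{proof}

\section{Growth law}\label{sec:law}

\begin{theorem}\label{growth}
Let $0<t<1$. There is a continuous positive function $\Phi_t$ of period one such that, for every $f\in\mathcal F$ and all bounded piecewise continuous $\phi,\psi$,
\begin{equation}\label{univ}
\sum_{n\le N}Z_n^f(\phi,\psi)=N^{1+\zeta(t)}\big[\ell_f(\phi)\,\nu_f(\psi)\,\Phi_t(\log_2N)+o(1)\big].
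\end{equation}
\end{theorem}

\begin{proof}
The measures have no atoms, so we can approximate test functions from above and below by continuous ones. By bilinearity it suffices to take $\phi,\psi$ continuous and positive.

For $0<z<1$ put $F^f(z;\phi,\psi)=\sum_{n\ge1}z^{n-1}Z_n^f(\phi,\psi)$. Equation (\ref{rec}) becomes
\begin{equation}\label{gen}
F^f(z;\phi,\psi)=\sum_{n\ge1}z^{n-1}B_n^f(\phi,\psi)+F^{Rf}\big(z^2;P_f(z)\phi,\,Q_f(z)\psi\big),
\end{equation}
where $P_f(z)=\sum_mz^{|m|}P_m^f$ and $Q_f(z)=zQ_0^f+Q_1^f$.

\emph{(a) Upper bound.} The derivatives $f_k'$ are uniformly bounded. So there is $\tau_0$ such that $F^{f_k}(e^{-\tau};1,1)\le C$ for all $\tau\ge\tau_0$ and all $k$. Iterate Eq.~(\ref{gen}) $J$ times, and use Eqs.~(\ref{B}) and (\ref{sums}) with $\rho>1$. This gives
\begin{equation}\label{ub}
F^{f_k}(e^{-\tau2^{-J}};1,1)\le C\rho^J\qquad(\tau\ge\tau_0).
\end{equation}

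\emph{(b) Convergence of the Laplace transforms.} Fix $\tau\ge\tau_0$. Put $K=k+J$ and $z=e^{-\tau2^{-K}}$, and iterate Eq.~(\ref{gen}) $k$ times. The boundary terms add up to $O(\rho^k)$. Since $1-w^{|m|}\le|m|\ln(1/w)$, Lemma~\ref{lem:br} gives
\[
\|P_{f_j}(z^{2^j})-P_{f_j}\|+\|Q_{f_j}(z^{2^j})-Q_{f_j}\|\le C\tau\,2^{j-K}.
\]
Telescope the products, using Eq.~(\ref{sums}). After division by $\rho_P^k$ and $\rho_Q^k$, the test functions at level $k$ differ from $\hat\phi_k$ and $\hat\psi_k$ by $O(\tau2^{-J})$. With Eq.~(\ref{ub}) we obtain, uniformly in $k$,
\begin{equation}\label{two}
\rho^{-K}F^f(e^{-\tau2^{-K}};\phi,\psi)=\rho^{-J}F^{f_k}(e^{-\tau2^{-J}};\hat\phi_k,\hat\psi_k)+O(\rho^{-J}+\tau2^{-J}).
\end{equation}

Let $k\to\infty$ with $J$ fixed. Each coefficient of the series on the right converges, by Eq.~(\ref{conv}) and Lemma~\ref{lem:prod}. The series is dominated, by Eq.~(\ref{ub}) with $J+1$ in place of $J$. The first term on the right of Eq.~(\ref{two}) thus tends to $\ell_f(\phi)\nu_f(\psi)\Lambda_J(\tau)$, where
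\[
\Lambda_J(\tau)=\rho^{-J}F^g(e^{-\tau2^{-J}};\phi_*,\psi_*).
\]
The left side depends on $K$ alone, and $J$ is arbitrary. It follows that $\Lambda_J(\tau)$ has a limit $\Lambda(\tau)$ and that
\begin{equation}\label{lap}
\lim_{K\to\infty}\rho^{-K}F^f(e^{-\tau2^{-K}};\phi,\psi)=\ell_f(\phi)\,\nu_f(\psi)\,\Lambda(\tau).
\end{equation}

At each point the numbers $P_m^g\phi_*/(\rho_P\phi_*)$ form a probability distribution on $m$, under which $|m|$ has bounded mean. Jensen's inequality gives $P_g(w)\phi_*\ge w^C\rho_P\phi_*$ for $0<w\le1$. Also $Q_g(w)\psi_*\ge w\rho_Q\psi_*$. Equation (\ref{gen}) then yields $\Lambda_J(\tau)\ge e^{-C\tau}F^g(e^{-\tau};\phi_*,\psi_*)$, so $\Lambda(\tau)>0$.

\emph{(c) The limit measure.} The expression under the limit in Eq.~(\ref{lap}) is the Laplace transform of
\[
\sigma_K=\rho^{-K}\sum_{n\ge1}Z_n^f(\phi,\psi)\,\delta_{(n-1)/2^K}.
\]
By the extended continuity theorem \cite{Fel}, $\sigma_K$ converges vaguely to $\ell_f(\phi)\nu_f(\psi)\,\sigma$, where $\sigma\ne0$ is the measure with transform $\Lambda$. The identity $\sigma_K([0,2y])=\rho\,\sigma_{K+1}([0,y])$ passes to the limit. Hence
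\[
\sigma([0,y])=y^{1+\zeta(t)}\,\Phi_t(\log_2y),
\]
with $\Phi_t$ positive, of period one, and independent of $f,\phi,\psi$.

\emph{(d) Absence of atoms.} Fix $A\ge1$, and let $\mathcal W\subset[1,A2^K]$ consist of $2^k$ consecutive integers, where again $K=k+J$. Apply Eq.~(\ref{rec}) $K$ times to $\sum_{n\in\mathcal W}Z_n^f(1,1)$. Each resulting term is labeled by the level $j\le K$ at which it stops, two words $\mathbf m,\boldsymbol\epsilon$ of length $j$, and an integer $n_j\ge1$ with
\[
n-1=\sum_{i<j}2^i(|m_i|+1-\epsilon_i)+2^j(n_j-1).
\]
The terms with $j<k$ add up to $O(\rho^k)$.

For $j\ge k$, the word $\mathbf m$ and the first $k$ letters of $\boldsymbol\epsilon$ determine $n$ modulo $2^k$. They therefore determine $n\in\mathcal W$, and with it the other letters and $n_j$. Each term is at most $C_A\|P_{\mathbf m}1\|\,\|Q_{\boldsymbol\epsilon}1\|$: for $j<K$ by Eq.~(\ref{B}), and for $j=K$ because $n_K\le A+1$. By Eq.~(\ref{sums}), level $j$ contributes at most $C_A\rho_P^j\rho_Q^k\lambda^{t(j-k)}$. Altogether,
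\[
\rho^{-K}\sum_{n\in\mathcal W}Z_n^f(1,1)\le C_A\,\rho^{-J}\sum_{i=0}^J(\rho_P\lambda^t)^i .
\]
The right side tends to zero as $J\to\infty$, because $\rho>1$ and $\rho>\rho_P\lambda^t$.

Thus $\sigma$ has no atoms and $\Phi_t$ is continuous. The monotone functions $\sigma_K([0,y])$ then converge uniformly for $1/2\le y\le2$. Taking $K=\lfloor\log_2N\rfloor$ proves Eq.~(\ref{univ}).
\end{proof}

Equations (\ref{Smom}) and (\ref{univ}) give Eq.~(\ref{law}), since $\ell_f(\phi_0)\nu_f(1)>0$. Lemma~\ref{lem:root} then gives the three regimes for $a>0$. If $a=0$, then $\Psi(\xi)\le C(1+\xi^{1/2})$ and $\zeta(1/2)<1$, so $\sum_{n\le N}S(n)=o(N^2)$. This proves Theorem~\ref{main}(i).

\section{Pesin-like identity}\label{sec:pesin}

The comparison of $S(n)$ with $L(n)$ needs bounds valid at every time.

\begin{lemma}\label{lem:pt}
For the map (\ref{logistic}) and all $n\ge1$,
\[
\langle\xi_n^{-b}\rangle\le Cn^{0.6}\quad(0\le b<1),\qquad\langle\xi_n^t\rangle\ge c\,n^{0.7}\quad(0.62\le t<1).
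\]
\end{lemma}

\begin{proof}
Put $x_0=1$ and $x_m=1.6^{1-2|m|}$ for $m\ne0$. Equation (\ref{num}) gives
\[
\lambda\,2.65^{-|m|}\le|(u^g_m)'|\le\lambda\,x_m .
\]
For large $k$ the same bounds hold for $u^k_m$, with the constants $\lambda$, $1.6$, $2.65$ changed arbitrarily little. Note that $\epsilon$ in Eq.~(\ref{rec}) is the parity of $n-m$.

\emph{Upper bound.} Take $t=-b$. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $x_m^{1+b}$ over even and over odd $m$. For every $n$,
\[
\sum_m\|P^g_m1\|\,\|Q^g_\epsilon1\|\le0.4\,\max\{2.65^b\Sigma_0+\Sigma_1,\ \Sigma_0+2.65^b\Sigma_1\}.
\]
The right side is convex in $b$. At $b=0$ we have $\Sigma_0<1.577$ and $\Sigma_1<1.476$. At $b=1$ we have $\Sigma_0<1.1221$ and $\Sigma_1<0.7999$. Hence the right side is below $1.51$ on $[0,1]$, and the corresponding sum for $f_k$ is below $1.512$ for $k\ge k_0$.

Let $M_j$ be the supremum of $Z_n^{f_k}(1,1)$ over $k\ge k_0$ and $n\le2^j$. We have $M_0<\infty$, since $|f_k'(x)|\ge c|x|$ and $b<1$. Equations (\ref{rec}) and (\ref{B}) give $M_{j+1}\le4+1.512\,M_j$. The first $k_0$ levels cost only a bounded factor. The bound follows from $1.512<2^{0.6}$.

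\emph{Lower bound.} By Jensen's inequality it suffices to take $t=0.62$. Let $\Sigma_0$ and $\Sigma_1$ now be the sums of $2.65^{-0.38|m|}$ over even and over odd $m$. Then $\Sigma_0>2.822$ and $\Sigma_1>2.639$, while $2.65^{-0.62}>0.546$. For every $n$,
\[
\sum_m\inf(P_m^g1)\,\inf(Q_\epsilon^g1)\ge0.399\,\min\{0.546\,\Sigma_0+\Sigma_1,\ \Sigma_0+0.546\,\Sigma_1\}>1.66 .
\]
Choose $m_0\ge1$ and $k_0$ so that the corresponding sum for $f_k$, restricted to $|m|\le m_0$, exceeds $1.63$ for $k\ge k_0$. For $n>m_0$, Eq.~(\ref{rec}) gives
\[
Z_n^{f_k}(1,1)\ge1.63\,Z_{n'}^{f_{k+1}}(1,1)
\]
for some $n'$ with $1\le n'<n$ and $n'+m_0\ge(n+m_0)/2$. At least $\log_2n-C$ such steps occur before a time $n'\le m_0$ is reached. At those times $Z_{n'}^{f_k}(1,1)$ is bounded below uniformly in $k$.

At the first $k_0\ge1$ levels we retain only the term $m=0$. This also accommodates $\phi_0$, which equals one on $u_0(I)$. The bound follows from $1.63>2^{0.7}$.
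\end{proof}

Equation (\ref{Sdiff}) and the first bound give $S(n)-L(n)=O(n^{0.6})$. For $a\ge0.62$, Eq.~(\ref{Smom}) and the second bound give $S(n)\ge cn^{0.7}$ for large $n$. This proves Theorem~\ref{main}(ii).

\section{Oscillation between even and odd times}\label{sec:par}

By parts (i) and (ii), it remains to exclude a finite nonzero limit of $\langle\xi_n^t\rangle/n$ for $t=a_*$. Such a limit would force the ratio
\begin{equation}\label{alt}
\frac{\sum_{n\le N}(-1)^n\langle\xi_n^t\rangle}{\sum_{n\le N}\langle\xi_n^t\rangle}
\end{equation}
to tend to zero. We show that it has a strictly negative limit whenever $0<s=1-t\le0.38$.

We return to the coordinate of Eq.~(\ref{logistic}), in which $p=0.56023\ldots$ and $h(y)=\sqrt{(1-y)/\mu}$. Let $\ell,\nu$ be the measures of Theorem~\ref{growth} in this coordinate, and let $\phi_0$ be the indicator of $[-1,1]$.

\subsection{Factorization}

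Put $\chi=1$ on $(-p,p)$ and $\chi=-1$ elsewhere. Almost everywhere on $[-1,1]$ we have $\chi\circ f=-\chi$. Therefore $(-1)^nZ_n^f(\phi_0,1)=Z_n^f(\chi\phi_0,\chi)$. By Theorem~\ref{growth} the ratio (\ref{alt}) tends to
\begin{equation}\label{fact}
\frac{\ell(\chi\phi_0)}{\ell(\phi_0)}\cdot\frac{\nu(\chi)}{\nu(1)} .
\end{equation}

The second factor is positive. Indeed, Lemma~\ref{lem:prod} gives $\nu_f(\psi)=\rho_Q^{-1}\nu_{Rf}(Q_f\psi)$. Thus $\nu_f$ is carried by $u_0(I)\cup u_1(I)$, and
\[
\nu_f(\chi)=\rho_Q^{-1}\,\nu_{Rf}\big(|u_0'|^t-|u_1'|^t\big)>0 ,
\]
because $|u_1'|<|u_0'|$ everywhere.

\subsection{The first factor}

Let $\eta(y)=|h'(y)|=[4\mu(1-y)]^{-1/2}$. For bounded piecewise continuous $\phi$ supported in a compact subset of $[-1,1)$, a change of variable gives
\[
Z_{n+1}^f(\mathbf 1_{x>0}\,\phi\circ f,\,1)=Z_n^f(\eta^s\phi,\,1).
\]
Theorem~\ref{growth} then implies
\begin{equation}\label{conf}
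\ell(h(A))=\int_A\eta^s\,d\ell
\end{equation}
for compact intervals $A\subset[-1,1)$. The same theorem shows that $\ell$ is even, since $f$ is even. Hence $\ell(\chi\phi_0)=-2\Delta$, with $\Delta=\ell([p,1])-\ell([0,p])$.

Put $y_0=f^4(0)=0.159477\ldots$ and $y_1=-f^2(0)=0.401155\ldots$. Since $[p,1]=h([-y_1,p])$, Eq.~(\ref{conf}) gives
\begin{equation}\label{Delta}
\Delta=\int_0^{y_1}\big[\eta(y)^s+\eta(-y)^s-1\big]\,d\ell-\int_{y_1}^p\big[1-\eta(y)^s\big]\,d\ell .
\end{equation}
By the inequality between arithmetic and geometric means, the first integrand is at least
\[
2\big[\sqrt{4\mu}\,(1-y^2)^{1/4}\big]^{-s}-1 .
\]
This is positive on $[0,y_1]$. On $D=[y_0,y_1]$ it is at least $2\cdot2.353^{-s}-1$.

Let $H=h\circ h$. Then $H(y_0)=y_1$, and the intervals $H^j(D)=[y_j,y_{j+1}]$, $j\ge1$, tile $[y_1,p)$. The next points are
\[
y_2=0.49711,\qquad y_3=0.53491,\qquad y_4=0.55001
\]
to five decimals. The function $(f^2)'(x)=4\mu^2x(1-\mu x^2)$ is concave on $[y_1,p]$, and it exceeds $2.439$ at both ends. Equation (\ref{conf}) therefore gives
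\[
\ell(H^jD)\le v^j\,\ell(D),\qquad v=2.439^{-s}.
\]
On $H^j(D)$ we have $1/\eta\le1/\eta(y_j)\le A_j$, where
\[
A_1=1.833,\qquad A_2=1.68,\qquad A_3=1.615,\qquad A_j=1.59\quad(j\ge4).
\]
Inserting these bounds in Eq.~(\ref{Delta}), we find $\Delta\ge v\,\ell(D)\,[X(s)-Y(s)]$, with
\[
X(s)=2.439^s\,(2\cdot2.353^{-s}-1),\qquad Y(s)=\sum_{j\ge1}(1-v)v^{j-1}\,\frac{1-A_j^{-s}}{1-v}.
\]

Differentiation shows that $X$ is decreasing. The function $Y$ is increasing, for two reasons. Each fraction increases with $s$, because $1<A_j<2.439$. Also, the fractions are nonincreasing in $j$, and the geometric weights $(1-v)v^{j-1}$ move toward smaller $j$ as $s$ grows. It is thus enough to check $s=0.38$, where
\[
X(0.38)>0.624,\qquad Y(0.38)<0.622 .
\]
Since $\ell(D)>0$, we conclude that $\Delta>0$. The limit (\ref{fact}) is strictly negative, and Theorem~\ref{main}(iii) follows.

\section{Examples of one-parameter entropies}\label{sec:ex}

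The line $a=a_*$ meets each of the four one-parameter families discussed in Ref.~\cite{KLS}. On this line Eq.~(\ref{Smom}) and Lemma~\ref{lem:pt} show that the ratio of $S(n)$ to its value for $b=0$ tends to $a_*/(a_*+b)$. This is the ratio predicted heuristically in Ref.~\cite{Ton}. The selected parameters and limiting ratios are as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Logarithm\qquad\qquad & $b$ & Selected parameter & Limiting ratio\\
\hline
Tsallis & $0$ & $q=1-a_*\in(0.33,0.38)$ & $1$\\
$\gamma$ & $a_*/2$ & $\gamma=a_*/2\in(0.31,0.335)$ & $2/3$\\
Abe & $a_*/(1+a_*)$\qquad\qquad & $q_{\rm A}=1+a_*\in(1.62,1.67)$\qquad\qquad & $(1+a_*)/(2+a_*)$\\
$\kappa$ & $a_*$ & $|\kappa|=a_*\in(0.62,0.67)$ & $1/2$\\
\hline
\end{tabular}
\end{center}

The numerical exponents of Refs.~\cite{AT,Ton} lie in the proved interval. The value $q=0.2445\ldots$, which describes special orbits on the attractor \cite{BR}, lies outside it.

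\section{Conclusions}\label{sec:con}

For the logistic map at the Feigenbaum point, with the ensemble average and order of limits of Eq.~(\ref{SL}), linear growth of the time-averaged entropy selects the line
\[
r+|\kappa|=a_*,\qquad\rho_P(1-a_*)\,\rho_Q(a_*)=4 .
\]
By Theorem~\ref{growth}, the same exponent governs the time-averaged moments of the sensitivity for every map in $\mathcal F$. Along the line the second parameter affects only the amplitude at leading order, and $S(n)/L(n)\to1$. The limit of $S(n)/n$, through which the production rate is usually defined, does not exist.

These results concern the coarse-grained entropy (\ref{SL}). They make no claim about the Kolmogorov-Sinai entropy, which vanishes here \cite{Gra}. We have not determined whether $\Phi_t$ is nonconstant, or whether $S(n)/n$ remains bounded on the selected line. Critical points of order other than two are not covered.

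\end{document}
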